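# On Sketching for Gaussian Processes with Non-Gaussian Likelihoods: Near-Optimal Kernel Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nyström sketch reads about $n\,d_{\rm eff}$ of the $n^2$ entries of a kernel matrix, where $d_{\rm eff}$ is the effective dimension, but it changes the posterior of a Gaussian process. We ask how many entries are needed to recover the true posterior when the likelihood is not Gaussian. For logistic and probit classification, and for a class of analytic log-concave likelihoods, we sample the posterior at a test point to total variation error $\delta$ with $n(1+d_{\rm eff})\,\mathrm{polylog}(n/\delta)$ kernel evaluations. This holds for every positive semidefinite kernel and every dataset. For log-likelihoods with three bounded derivatives, including Student-$t$, $\tilde O(n+n^{3/2}d_{\rm eff})$ evaluations suffice for the same task, and also give the log marginal likelihood to within one nat. Whenever these three bounds are below $n^2$ and $d_{\rm eff}\ge2$, they are worst-case optimal up to logarithms among algorithms that see the inputs only through kernel values. The bounds count kernel evaluations. Without log-concavity, we make no claim about running time.

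## 1 Introduction

Gaussian process (GP) priors are valued for two Bayesian outputs: a posterior that quantifies uncertainty, and a marginal likelihood that compares models. In classification, count modeling and robust regression, neither has a closed form.

**Latent Gaussian Process Models.** Let $f\sim\mathcal{GP}(0,k)$, and let $x_1,\dots,x_n$ be inputs with kernel matrix $K$. The observations are independent given $f$, with log-likelihoods $\ell_i(z)=\log p(y_i\mid f(x_i)=z)$.

**Prediction.** For test points $x_1^*,\dots,x^*_{n_*}$, we want a draw from the joint posterior of $f_*=(f(x_j^*))_j$.

**Model Selection.** Models are compared through $\log Z$, where
$$Z=\mathbb E\exp\Big(\sum_i\ell_i(f(x_i))\Big).$$
Knowing a Bayes factor up to a constant requires additive error $O(1)$ in $\log Z$.

**Computational Challenges.** Standard exact Markov chain methods use all of $K$. A ridge leverage score sketch uses about $d(\lambda)$ columns, where
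$$d(\lambda)=\mathrm{Tr}\big(K(K+\lambda I)^{-1}\big).$$
Malaviya et al. bound the resulting errors in the predictive mean, the predictive variance and the marginal likelihood of GP regression with Gaussian noise. Their bounds rest on closed forms, and tend to zero only as the sketch grows. We ask whether the error can be removed at about the cost of the sketch, even when no closed form exists.

## 2 Nyström Sketching for Latent Gaussian Processes

**Nyström approximation.** We use Theorem 7 of Musco & Musco (2017). For $\lambda>0$, with probability $1-\delta$, their algorithm selects $s=O((1+d(\lambda))\log(n/\delta))$ landmarks whose Nyström approximation $L$ satisfies $0\preceq K-L\preceq\lambda I$. It uses $O(ns)$ kernel evaluations and $O(ns^2)$ operations. Throughout, $\tilde O$ hides powers of $\log(n/\delta)$, and $1\le n_*\le n$.

**Lemma 1** (Sketch and Residual). *With probability $1-\delta$, $\tilde O(n(d(\lambda)+n_*))$ kernel evaluations give matrices $A,F$ with $p=\tilde O(d(\lambda)+n_*)$ columns such that, under the prior,*
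$$f_*=Aw,\qquad (f(x_i))_i=Fw+g.$$
*Here $w\sim\mathcal N(0,I_p)$ and $g\sim\mathcal N(0,R)$ are independent, and*
$$R=K-FF^\top,\qquad 0\preceq R\preceq\lambda I,\qquad m:=\max\{1,\mathrm{Tr}R/\lambda\}\le1+2d(\lambda).$$

*Proof.* Add the test points to the landmarks, and let $w$ be the whitened values of $f$ on this set. Then $R$ is a conditional covariance, so $R\preceq K-L\preceq\lambda I$ and $R\preceq K$. Its $j$th eigenvalue is at most $\min\{\lambda,\lambda_j(K)\}\le 2\lambda\lambda_j(K)/(\lambda_j(K)+\lambda)$. □

Given $F$, an entry of $R$ costs one kernel evaluation. We write $F_i$ for row $i$ of $F$.

**Our Contributions.** We account for all of $R$ while reading only $\tilde O(nm)$ of its entries. The table states the results for one test point and for kernels with $d_{\rm eff}\le d$, where $2\le d\le\sqrt n/\log n$. The likelihood classes and $d_{\rm eff}$ are defined in Section 4.

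| Task | Likelihoods | Evaluations that suffice | Lower bound |
|---|---|---|---|
| Posterior draw | strip-concave, or probit | $\tilde O(nd)$ | $\Omega(nd)$, logistic |
| Posterior draw | smooth | $\tilde O(n^{3/2}d)$ | $\Omega(n^{3/2}d)$, Cauchy |
| $\log Z$ to one nat | smooth | $\tilde O(n^{3/2}d)$ | $\Omega(n^{3/2}d)$, logistic |

In this range, three conclusions follow, up to logarithms.

1. The posterior of a GP classifier can be sampled to any inverse-polynomial accuracy with the kernel budget of one Nyström sketch.
2. Giving up log-concavity costs a factor $\sqrt n$ in the worst case. For smooth likelihoods it costs no more, however many modes the posterior has.
3. For a logistic classifier, model comparison needs $\sqrt n$ times more kernel evaluations than prediction in the worst case.

## 3 Related Work

Ridge leverage score sketches are due to El Alaoui & Mahoney (2015). For Gaussian noise, Burt et al. (2020) and Malaviya et al. bound their effect on GP inference. For other likelihoods, Hensman et al. (2015) run a Markov chain on a sparse variational approximation. The samplers of Filippone & Girolami (2014) and Titsias & Papaspiliopoulos (2018) target the true posterior, but use the full kernel matrix. We know of no earlier subquadratic guarantee in terms of $d_{\rm eff}$ alone for our non-Gaussian tasks, namely sampling with polylogarithmic dependence on $1/\delta$ and estimating $\log Z$ to one nat.

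Exact sampling from unbiased estimates goes back to Bhanot & Kennedy (1985) and to Bernoulli factories (Keane & O'Brien, 1994). Zhang & De Sa (2019) give exact minibatched Gibbs updates. The closest general result is that of Chen, Chewi, Daskalakis & Rakhlin (2026a,b), who obtain high-accuracy log-concave sampling from stochastic gradients. Their number of gradient queries grows polynomially with the dimension, whereas we use polylogarithmically many subsampled matrix products. Our Lemma 7 is a scalar version of their rejection step.

Several other ingredients are borrowed. Adding imaginary noise to undo Gaussian noise is due to Stefanski (1989), and the probit augmentation to Albert & Chib (1993). Our Gibbs sampler uses the augmentation of Geman & Yang (1995), and its analysis follows that of the proximal sampler (Lee et al., 2021). Entrywise sparsification follows Achlioptas & McSherry (2007). Our hard inputs adapt the hidden clusters of Fernández et al. (2019), who prove a query lower bound for computing the whole weight vector of kernel ridge regression.

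## 4 Algorithms

A scale $\sigma>0$ of the likelihood plays the role of the noise level, and we set $d_{\rm eff}=d(\sigma^2)$.

**Definition 1.** *A log-likelihood $\ell:\mathbb R\to\mathbb R$ is*

- ***smooth*** *if it is $C^3$ and $|\ell^{(j)}|\le\sigma^{-j}$ for $j=1,2,3$;*
- ***strip-concave*** *if it extends holomorphically to $|\mathrm{Im}\,z|<\sigma$, with $|\ell'|\le1/\sigma$ and $\mathrm{Re}\,\ell''\le0$ there.*

The logistic log-likelihood $-\log(1+e^{\mp z})$ has both properties with $\sigma=1$. Indeed $|\ell'|=1/|1+e^{\pm z}|$ and $\ell''=-1/(2+2\cosh z)$, and $e^{\pm z}$ has positive real part on the strip. Ordinal logit models, and binomial and negative binomial logit models with bounded counts and shape, are positive combinations of shifts of these terms. They have both properties with a smaller constant $\sigma$. Student-$t$ log-likelihoods are smooth for a suitable $\sigma$, but are not concave. For the probit likelihood $\Phi(\pm z)$, which we treat separately, we take $\sigma=1$.

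**Log-concave likelihoods.** Subsampling a product $Rz$ introduces noise. We reshape this noise into white Gaussian noise of known variance, and sharpen the likelihood in advance by that variance. The two changes cancel.

---
**Algorithm 1** Sampling for strip-concave or probit likelihoods

1. Write $e^{\ell_i}\approx q_i*\mathcal N(0,\tau)$ with $q_i$ log-concave (Appendix B). Rescale $f$ so that $\tau=1$.
2. Apply Lemma 1 with $\lambda=1/8$. Set $u=0$, and let $T$ denote $(\tfrac12I+R)(I+R)^{-1}$, which is never formed.
3. Repeat $O(\log(n/\delta))$ times:
   - Draw $(w,h)\in\mathbb R^p\times\mathbb R^n$ from $\pi_u\propto e^{-\|w\|^2/2-\|h-u\|^2}\prod_iq_i(F_iw+h_i)$. This needs no kernel evaluations.
   - Draw $u\sim\mathcal N(Th,T/2)$ by Lemma 9.
4. Return $Aw$, in the original scale.
---

**General smooth likelihoods.** Take $\sigma=1$ and $\xi\sim\mathcal N(0,1)$, and define
$$s(w)=(\ell_i'(F_iw))_i,\qquad \bar\ell_i(z)=\mathbb E\,\ell_i(z+\sqrt{R_{ii}}\,\xi).$$
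The sparse variational posterior uses the log-likelihood $\sum_i\bar\ell_i(F_iw)$. We show that for $\lambda=\varepsilon/\sqrt n$ it misses the term $\frac12s^\top Rs$, and only $O(\varepsilon)$ besides. That term can be subsampled.

---
**Algorithm 2** Marginal likelihood and sampling for smooth likelihoods

1. Apply Lemma 1 with $\lambda=\varepsilon/\sqrt n$.
2. Independently for each ordered pair $(i,j)$, set $\hat R_{ij}=R_{ij}/p_{ij}$ with probability $p_{ij}=\sqrt{R_{ii}R_{jj}}/\lambda$, and $\hat R_{ij}=0$ otherwise.
3. Let $\hat Z$ be the total mass of
$$\hat\nu(dw)=\mathcal N(dw;0,I)\exp\Big(\sum_i\bar\ell_i(F_iw)+\tfrac12s(w)^\top\hat Rs(w)\Big).$$
Report $\log\hat Z$ as the estimate of $\log Z$.
4. To sample, propose $w\sim\hat\nu/\hat Z$ until the test of Appendix C.3 accepts. Return $Aw$.
---

## 5 Theoretical Guarantees

All proofs are in the appendices.

**Setup.** The kernel is any positive semidefinite kernel, and the data are fixed and arbitrary. An algorithm knows the functions $\ell_i$. It learns about the inputs only by adaptively requesting kernel values between indexed points. Arithmetic is exact, and $0<\delta<1/2$. Probabilities refer to the algorithm's randomness, and cost bounds hold with probability $1-\delta$.

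### 5.1 Posterior Sampling for Log-Concave Likelihoods

**Theorem 2** (Sampling at the Cost of a Sketch). *Suppose that all $\ell_i$ are strip-concave, or that all are probit. Algorithm 1 returns a draw within total variation distance $\delta$ of the posterior of $f_*$, using*
$$\tilde O\big(n(d_{\rm eff}+n_*)\big)$$
*kernel evaluations. Its other work consists of $\tilde O(n(d_{\rm eff}+n_*)^2)$ operations, $\tilde O(n)$ univariate log-concave draws, and $O(\log(n/\delta))$ draws from explicit log-concave densities in dimension $\tilde O(d_{\rm eff}+n_*)$.*

**Remark.** The last densities have the form of an ordinary Nyström posterior with offsets. Each evaluation takes one pass over $F$, and polynomial-time log-concave samplers apply (Lovász & Vempala, 2006).

### 5.2 Posterior Sampling for General Smooth Likelihoods

**Theorem 3** (Sampling without Log-Concavity). *Suppose that all $\ell_i$ are smooth. Algorithm 2 returns a draw within total variation distance $\delta$ of the posterior of $f_*$, using*
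$$\tilde O\big(n\,(d(\sigma^2/\sqrt n)+n_*)\big)\le\tilde O\big(n^{3/2}d_{\rm eff}+nn_*\big)$$
*kernel evaluations.*

### 5.3 Log Marginal Likelihood Approximation

**Theorem 4** (Additive Accuracy). *Suppose that all $\ell_i$ are smooth, and let $0<\eta\le1$. Algorithm 2 achieves $|\log\hat Z-\log Z|\le\eta$ with probability $1-\delta$, using*
$$\tilde O\big(n\,(d(\eta\sigma^2/\sqrt n)+1)\big)\le\tilde O\big(n^{3/2}d_{\rm eff}/\eta+n\big)$$
*kernel evaluations.*

**Remark.** Theorems 3 and 4 reduce inference to sampling or integrating the explicit $p$-dimensional measure $\hat\nu$. That step reads no kernel entries, but we do not bound its running time.

### 5.4 Optimality

**Theorem 5** (Lower Bounds). *There is $c>0$ such that the following holds for all large $n$ and all $2\le d\le n$, with $\sigma=1$ and one test point. An algorithm that solves one of the tasks below for every dataset and kernel with $d_{\rm eff}\le d$ must, on some instance, make more than $Q$ kernel evaluations with probability at least $1/100$.*

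*(a) Sampling the logistic posterior to total variation error $1/10$, with $Q=cnd$.*

*(b) Sampling the posterior under Cauchy noise of scale $2$ to total variation error $1/10$, with $Q=c\min\{n^{3/2}d,\ n^2/\log n\}$.*

*(c) Estimating the logistic $\log Z$ to within $1$ with probability $9/10$, with the same $Q$ as in (b).*

**Discussion.** The Cauchy log-likelihood in (b) is smooth, and it meets every condition for strip-concavity except the sign of $\mathrm{Re}\,\ell''$. So the concavity assumption of Theorem 2 cannot be dropped. In the hard instance the posterior has two modes, and weighing them amounts to computing a Bayes factor.

## 6 Conclusion

We determined, up to logarithms, the worst-case number of kernel evaluations for high-accuracy GP inference under two broad classes of non-Gaussian likelihoods. Classification needs only the budget of a Nyström sketch. Robust regression and model comparison need a further factor $\sqrt n$, until the cost reaches $n^2$.

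The logarithmic factors are not optimized, and we report no experiments. The theorems do not cover nonsmooth losses or, apart from probit, likelihoods with unbounded $\ell'$, such as Gaussian noise and the log-link Poisson model.

## A Common Setup

Rescale $f$ so that $\sigma=1$. The letters $c,C$ denote absolute constants, and $\Lambda=\log(Cn/\delta)$. It suffices to prove total error $\delta\,\mathrm{poly}(\Lambda)$, since $\delta$ can be decreased polynomially in $n/\delta$. We condition on the success of Lemma 1, and use $d(a\lambda)\le d(\lambda)/a$ for $a\le1$.

Marginals of log-concave functions are log-concave (Prékopa). We also use three standard facts about an $\alpha$-strongly log-concave law $\mu$ on $\mathbb R^n$ (see Bakry et al., 2014).

- A 1-Lipschitz function has variance at most $1/\alpha$, and exceeds its mean by $x$ with probability at most $e^{-\alpha x^2/2}$.
- The Wasserstein distance satisfies $W_2^2(\mu',\mu)\le(2/\alpha)\mathrm{KL}(\mu'\|\mu)$.
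- The mean squared distance to the mode is at most $n/\alpha$.

Both samplers use
$$E_J(v_1,\dots,v_J)=1+\sum_{k=1}^J\frac{v_1\cdots v_k}{k!}.$$
If all $|v_j|\le1/2$, then $E_J\in[1/3,2]$. For independent arguments with mean $v$, its expectation is $\sum_{k\le J}v^k/k!$.

## B Posterior Sampling for Log-Concave Likelihoods

### B.1 Sharpening the likelihood

**Lemma 6.** *Let $\ell$ be strip-concave and $0<\tau\le1$. There is a positive log-concave $q$ with $|(\log q)'|\le2$ such that, for all real $x$,*
$$\big|e^{-\ell(x)}\,(q*\mathcal N(0,\tau))(x)-1\big|\le Ce^{-1/(256\tau)}.$$

*Proof.* With $U\sim\mathcal N(0,\tau)$, set
$$q(x)=\mathbb E\big[e^{\ell(x+iU)}\,1_{|U|\le1/8}\big].$$
This is real by symmetry.

*Concavity.* Fix $x$ and let $\kappa=-\ell''(x)$. Concavity and Cauchy's estimate give $0\le\kappa\le1$. The function $\zeta\mapsto-\ell''(x+\zeta)$ has nonnegative real part on the unit disk. By Carathéodory's inequality, its nonconstant Taylor coefficients have modulus at most $2\kappa$. Hence $|\ell''(x+\zeta)+\kappa|\le4\kappa|\zeta|$ for $|\zeta|\le1/2$.

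For $|U|\le1/8$, the function $G(x)=\ell(x+iU)-\ell(x)$ therefore satisfies
$$|G|\le1/8,\qquad |G'|\le\kappa/4,\qquad |G''|\le\kappa/2.$$
Write $q=e^\ell a$ with $a=\mathbb E[e^G1_{|U|\le1/8}]$. We have $\mathrm{Re}\,e^G\ge2-e^{1/8}$, $|e^G|\le e^{1/8}$ and $e^{1/8}/(2-e^{1/8})<4/3$. So $a>0$, $|a'|/a\le\kappa/3$, and $|a''|/a\le\frac43(\frac\kappa2+\frac{\kappa^2}{16})\le\kappa$. It follows that $(\log q)''\le-\kappa+a''/a\le0$ and $|(\log q)'|\le2$.

*Accuracy.* Let $\zeta$ have independent $\mathcal N(0,\tau)$ real and imaginary parts. The convolution equals $\mathbb E[e^{\ell(x+\zeta)}1_{|\mathrm{Im}\zeta|\le1/8}]$. By rotation invariance and the mean value property, the disk $|\zeta|\le1/8$ contributes exactly $e^{\ell(x)}(1-e^{-1/(128\tau)})$. The rest has modulus at most $e^{\ell(x)}\mathbb E[e^{|\zeta|}1_{|\zeta|>1/8}]$. Cauchy–Schwarz finishes the proof. □

### B.2 Matrix products with Gaussian errors

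**Lemma 7.** *Let $X$ have unknown mean $\mu$, with $|X-\mu|\le\nu/(C\sqrt{\log(1/\delta)})$ almost surely. From $O(\log^2(1/\delta))$ independent copies of $X$, one can sample $\mathcal N(\mu,\nu^2)$ to total variation error $\delta$.*

*Proof.* Take $\nu=1$, $r=(C/4)\sqrt{\log(1/\delta)}$ and $J=\lceil C\log(1/\delta)\rceil$. Draw $X_0$ and condition on it. Put $\theta=\mu-X_0$, so that $|\theta|\le1/(4r)$.

In each trial, draw $\xi\sim\mathcal N(0,1)$ and reject if $|\xi|>r$. Otherwise take fresh copies $X_j$, set $v_j=\xi(X_j-X_0)\in[-\frac12,\frac12]$, and accept with probability $E_J(v)/2$.

Each trial succeeds with probability at least $1/10$. An accepted $\xi$ has density proportional to
$$e^{-\xi^2/2+\theta\xi}\,(1+O(2^{-J}))\,1_{|\xi|\le r},$$
which is within $\delta/2$ of $\mathcal N(\theta,1)$. Return $X_0+\xi$, stopping after $O(\log(1/\delta))$ trials. □

For the next two lemmas, let $\lambda=1/8$ and $H=4R$. Then $0\preceq H\preceq I/2$ and $\mathrm{Tr}H\le m$.

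**Lemma 8.** *Given $z\in\mathbb R^n$ and $\nu>0$, one can sample $\mathcal N(Hz,\nu^2I)$ to total variation error $\delta$ with $\tilde O(m(n+\|z\|^2/\nu^2))$ kernel evaluations. The number of operations is the same, plus $\tilde O(np)$.*

*Proof.* Assume $z\ne0$, and put $\omega_j=H_{jj}/m$. Split coordinate $j$ into
$$c_j=1+\big\lfloor n(z_j^2/\|z\|^2+\omega_j)\big\rfloor$$
pieces, each of value $z_j/c_j$. The total number $N$ of pieces lies in $[n,3n]$, and
$$c_j\ge nz_j^2/\|z\|^2,\qquad c_j\ge2n|z_j|\sqrt{\omega_j}/\|z\|.\tag{1}$$
For each power of two $B\le n$, throw the pieces independently and uniformly into $B$ buckets.

Set $\epsilon=\nu/(C\sqrt\Lambda)$, $a=\|z\|/(\epsilon\sqrt n)$ and $\Gamma=8\Lambda(1+a^2)$. Row $i$ uses the partition into $B_i$ buckets, where $B_i$ is the largest power of two not exceeding $\max\{1,[\Gamma m(\omega_i+1/n)]^{-1}\}$. For a bucket $b$, let $X_{ib}$ be $B_i$ times the sum of $H_{ij}z_j/c_j$ over the pieces in $b$. For every partition, the average of $X_{ib}$ over $b$ is exactly $(Hz)_i$.

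If $B_i=1$, there is no error. Otherwise $X_{ib}$ is a sum of independent terms. By (1) and $H^2\preceq H$, its variance is at most
$$B_i\,(H^2)_{ii}\|z\|^2/n\le B_im\omega_i\|z\|^2/n\le\epsilon^2/(8\Lambda).$$
By (1) and $|H_{ij}|\le m\sqrt{\omega_i\omega_j}$, each term has modulus at most
$$B_im\sqrt{\omega_i}\,\|z\|/(2n)\le\|z\|/(2\Gamma\sqrt n)\le\epsilon/(32\Lambda).$$
Bernstein's inequality gives $|X_{ib}-(Hz)_i|\le\epsilon$ except with probability $2e^{-3\Lambda}$. Since $N/B_i\ge8\Lambda$, the bucket holds at most $2N/B_i$ pieces except with probability $e^{-8\Lambda/3}$. Condition on these events for all of the at most $n^2$ pairs $(i,b)$.

A uniformly random bucket now gives an unbiased estimate of $(Hz)_i$ whose error is always at most $\epsilon$. Apply Lemma 7 independently to each row, with error $\delta/(2n)$.

One estimate for every row costs at most $\sum_i2N/B_i\le24\,n\Gamma m$ kernel evaluations. For the operation count, precompute the sum of $F_jz_j/c_j$ in every bucket. The low-rank part of $X_{ib}$ is then a single inner product with $F_i$. □

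**Lemma 9.** *If $\|h\|=\tilde O(\sqrt n)$, one can sample $\mathcal N(Th,T/2)$ to total variation error $\delta$ with $\tilde O(nm)$ kernel evaluations and $\tilde O(n(m+p))$ operations.*

*Proof.* We have $T=\phi(H)$ for $\phi(\zeta)=\frac12+\frac{\zeta}{2(4+\zeta)}$, and $|\phi-\frac12|\le\frac16$ on the closed unit disk. Let $J=\lceil C\Lambda\rceil$ and $\nu^2=1/(8(J+1))$, and define
$$\psi(\zeta)=\Big(\tfrac12\phi(\zeta)-\nu^2\sum_{j=0}^J\zeta^{2j}\Big)^{1/2}.$$
On the disk, the radicand has real part at least $1/24$ and modulus at most 1. So $\phi$ and $\psi$ have real Taylor coefficients $\phi_j,\psi_j\in[-1,1]$.

Draw $\xi\sim\mathcal N(0,I)$ and set $z_{J+1}=0$. For $j=J,\dots,0$, use Lemma 8 to draw
$$z_j=Hz_{j+1}+e_j+\phi_jh+\psi_j\xi,\qquad e_j\sim\mathcal N(0,\nu^2I).$$
Couple these calls with exact Gaussian draws. In the exact process,
$$z_0=\sum_{j=0}^JH^j(\phi_jh+\psi_j\xi+e_j)$$
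is Gaussian. Its mean is within $2^{-J}\|h\|$ of $Th$. Its covariance is within $3\cdot2^{-J}$, in operator norm, of
$$\psi(H)^2+\nu^2\sum_{j=0}^JH^{2j}=T/2\succeq I/4.$$
The total variation error is thus $O(2^{-J}(\|h\|+\sqrt n))$.

Finally, with high probability every $\|z_j\|$ is at most $2(\|h\|+\|\xi\|+\max_l\|e_l\|)=\tilde O(\sqrt n)$. Lemma 8 gives the cost. □

### B.3 Proof of Theorem 2

**Step 1: The augmented model.** For strip-concave likelihoods, apply Lemma 6 with $\tau=c/\Lambda$. This changes the joint likelihood by a factor $1+O(\delta)$ uniformly, and so changes the posterior by $O(\delta)$ in total variation. For probit, take $\tau=1$ and let $q_i$ be the indicator of a half-line with endpoint 0, which is exact.

Dividing $f$ by $\sqrt\tau$ replaces $K$ by $K/\tau$ and preserves the bound $|(\log q_i)'|\le2$. Since $d(\tau/8)\le8d_{\rm eff}/\tau$, the sketch has $m,p=\tilde O(d_{\rm eff}+n_*)$.

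Now consider the model
$$w\sim\mathcal N(0,I),\qquad u\sim\mathcal N(0,\tfrac12I+R),\qquad h\mid u\sim\mathcal N(u,\tfrac12I),$$
with likelihood $\prod_iq_i(F_iw+h_i)$. A priori $h\sim\mathcal N(0,I+R)$, so the posterior of $w$ is the one we want. The posterior conditionals are $(w,h)\mid u\sim\pi_u$ and $u\mid w,h\sim\mathcal N(Th,T/2)$. Algorithm 1 is therefore a Gibbs sampler. We first analyze it with exact updates, noting that $\|T\|\le5/9$.

**Step 2: The conditional law of $h$.** Under $\pi_u$, the vector $h$ has law
$$\mu_u\propto\exp(-\|h\|^2+2u^\top h-W(h)),$$
where $W$ is convex by Prékopa's theorem. So $\mu_u$ is 2-strongly log-concave. Its log-normalizer has Hessian $4\,\mathrm{Cov}(\mu_u)\preceq2I$ in $u$. Hence
$$W_2^2(\mu_{u'},\mu_u)\le\mathrm{KL}(\mu_{u'}\|\mu_u)\le\|u-u'\|^2.\tag{2}$$

The mean of $\mu_0$ has norm at most $2\sqrt n$. In the strip-concave case, $W$ is $2\sqrt n$-Lipschitz, and integration by parts gives $2\,\mathbb Eh=-\mathbb E\nabla W$. In the probit case, $\pi_0$ is a centered Gaussian restricted to a cone, so $\mathbb E(\|w\|^2+2\|h\|^2)=p+n\le3n$. By (2), the mean of $\mu_u$ has norm at most $2\sqrt n+\|u\|$.

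**Step 3: Mixing.** Let $(u^*,h^*)$ be stationary. Both have finite second moments, by log-concavity. In $L^2$ norm,
$$\|h^*\|\le3\sqrt n+\|u^*\|,\qquad\|u^*\|\le\tfrac59\|h^*\|+\sqrt n,$$
so $\|u^*\|\le6\sqrt n$.

Let $u_0=0$, $h_k\sim\mu_{u_k}$ and $u_{k+1}\sim\mathcal N(Th_k,T/2)$. Using (2) for the first update and common Gaussian noise for the second,
$$W_2(h_k,h^*)\le6\sqrt n\,(5/9)^k.$$
The laws $\mathcal N(Th,T/2)$ and $\mathcal N(Th',T/2)$ are within $\|h-h'\|$ in total variation. So $u_{k+1}$, and the $w$ drawn from it, are within $6\sqrt n(5/9)^k$ of stationarity in total variation. Thus $O(\Lambda)$ rounds suffice.

**Step 4: Cost.** By concentration, with probability $1-\delta$ every round satisfies
$$\|h_k\|\le3\sqrt n+\|u_k\|+C\sqrt\Lambda,\qquad\|u_{k+1}\|\le\tfrac59\|h_k\|+\sqrt n+C\sqrt\Lambda.$$
Hence $\|h_k\|=\tilde O(\sqrt n)$ throughout, and Lemma 9 implements every $u$-update within the stated cost. Coupling with the exact chain adds error $O(\Lambda\delta)$.

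To draw from $\pi_u$, first draw $w$ from the log-concave density proportional to
$$e^{-\|w\|^2/2}\prod_i\big(q_i*\mathcal N(0,\tfrac12)\big)(F_iw+u_i).$$
Given $w$, the $h_i$ are independent and log-concave. □

## C General Smooth Likelihoods

Here $\lambda=\varepsilon/\sqrt n$ with $\varepsilon\le1/4$. Indices with $R_{ii}=0$ contribute nothing to the residual sums and are omitted from them.

### C.1 The term that the sketch misses

Fix $w$, write $s=s(w)$, and define
$$\rho_i(x)=\ell_i(F_iw+x)-s_ix-\bar\ell_i(F_iw),\qquad X=\sum_i\rho_i(\tilde g_i),\qquad \tilde g\sim\mathcal N(Rs,R).$$

**Lemma 10.** *For any $0\preceq R\preceq\lambda I$, the exact log-likelihood of $w$ is*
$$\log\mathbb E_{g\sim\mathcal N(0,R)}\,e^{\sum_i\ell_i(F_iw+g_i)}=\sum_i\bar\ell_i(F_iw)+\tfrac12s^\top Rs+\log\mathbb Ee^X.$$
*Moreover, $|\mathbb EX|\le\varepsilon^2$, $\ \mathbb Ee^{\pm(X-\mathbb EX)/(4\varepsilon)}\le2$, and $|\log\mathbb Ee^X|\le4\varepsilon$.*

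*Proof.* The identity is the Gaussian shift formula $\mathbb E[e^{s^\top g}G(g)]=e^{s^\top Rs/2}\,\mathbb E\,G(g+Rs)$.

Let $\mu=Rs$. Both $\mu$ and the diagonal of $R$ have Euclidean norm at most $\lambda\sqrt n=\varepsilon$. The function $x\mapsto\mathbb E\rho_i(x+\sqrt{R_{ii}}\,\xi)$ vanishes at 0. Its derivative at 0 has modulus at most $R_{ii}/2$, because $|\ell_i'''|\le1$, and its second derivative has modulus at most 1. Hence
$$|\mathbb EX|\le\tfrac12\sum_i(|\mu_i|R_{ii}+\mu_i^2)\le\varepsilon^2.$$

Now write $\tilde g=\mu+R^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. Since $|\rho_i'(x)|\le|x|$,
$$\|\nabla_\xi X\|^2\le\lambda\|\tilde g\|^2\le2\varepsilon^2(1+\|\xi\|^2/n).$$
The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\exp(\pi^2t^2\|\nabla_\xi X\|^2/8)$. For $t=\pm1/(4\varepsilon)$, Jensen's inequality bounds the right side by $e^{1/6}\,\mathbb Ee^{\xi_1^2/6}<2$. Using Jensen again, $-\varepsilon^2\le\log\mathbb Ee^X\le\varepsilon^2+4\varepsilon\log2\le4\varepsilon$. □

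### C.2 Proof of Theorem 4

We have $p_{ij}\le1$ and $\sum_{ij}p_{ij}\le n\,\mathrm{Tr}R/\lambda\le nm$. By a Chernoff bound, $\hat R$ costs $\tilde O(nm)$ evaluations.

For fixed $w$, let $Y(w)=\frac12s^\top(\hat R-R)s$. This is a sum of independent centered terms, each of modulus at most $\lambda/2$. By the AM–GM inequality and $R^2\preceq\lambda R$,
$$4\,\mathrm{Var}\,Y\le\lambda\sum_{ij}\frac{R_{ij}^2}{\sqrt{R_{ii}R_{jj}}}\le\lambda\sum_i\frac{(R^2)_{ii}}{R_{ii}}\le\lambda^2n=\varepsilon^2.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{\pm Y/\varepsilon}\le2.\tag{3}$$

Let $\pi$ be the true posterior of $w$. By Lemma 10,
$$\hat\nu(dw)=Z\,e^{D(w)}\pi(dw),\qquad D=Y-\log\mathbb Ee^X.$$
For each fixed $w$, (3) gives $\mathbb E_{\hat R}\,e^{|D(w)|/\varepsilon}\le4e^4$. By Fubini's theorem and Markov's inequality, with probability $1-\delta$ over $\hat R$,
$$\int e^{|D|/\varepsilon}\,d\pi\le e^{\Lambda_0},\qquad\Lambda_0=\log(4e^4/\delta).\tag{4}$$
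No union bound over $w$ is needed, which is why the number of modes plays no role.

By (4) and Jensen's inequality,
$$|\log(\hat Z/Z)|=\Big|\log\int e^Dd\pi\Big|\le\varepsilon\Lambda_0.$$
Taking $\varepsilon=\eta/\Lambda_0$ proves the theorem. □

### C.3 Proof of Theorem 3

Let $J=\lceil C\Lambda\rceil$ and $\varepsilon=c/J^2$, and condition on an $\hat R$ that satisfies (4). Put $\hat\pi=\hat\nu/\hat Z$ and $\mathcal G=\{w:|D(w)|\le2\varepsilon\Lambda_0\}$. By (4),
$$\pi(\mathcal G^c)\le e^{-\Lambda_0}\le\delta,\qquad\hat\pi(\mathcal G^c)\le e^{3\varepsilon\Lambda_0-\Lambda_0}\le\delta.$$
Since $\pi\propto e^{-D}\hat\pi$, it is enough to accept each $w\in\mathcal G$ with probability $\frac12e^{-D(w)}+O(\delta)$. This probability is bounded below by a constant, so $O(\Lambda)$ proposals then give a draw within $O(\delta)$ of $\pi$.

**The acceptance test.** For $j=1,\dots,J$, draw a fresh copy $\hat R^{(j)}$ of $\hat R$, and a set $S_j$ that contains each $i$ independently with probability $R_{ii}/\lambda$. With one $\tilde g\sim\mathcal N(Rs,R)$ shared by all $j$, set
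$$V_j=\hat X_j+\tfrac12s^\top(\hat R^{(j)}-\hat R)s,\qquad\hat X_j=\sum_{i\in S_j}\frac{\lambda}{R_{ii}}\rho_i(\tilde g_i).$$
Accept with probability $E_J(V)/2$, clipped to $[0,1]$.

Only the coordinates of $\tilde g$ in $\bigcup_jS_j$ are used, and there are $\tilde O(m)$ of them. Reading those rows of $R$ gives their exact mean and covariance. The test therefore costs $\tilde O(nm)$ evaluations.

**Moments.** Write $\tilde g_i=\mu_i+\sqrt{R_{ii}}\,\xi_i$, where the $\xi_i$ are dependent standard normals, and let $\Xi=1+\max_i\xi_i^2$. Taylor's theorem and Cauchy–Schwarz give
$$|\rho_i(\tilde g_i)|\le\tfrac12(\tilde g_i^2+R_{ii})\le\mu_i^2+R_{ii}\Xi,\qquad\mu_i^2\le R_{ii}\,s^\top Rs\le R_{ii}\lambda n.$$
Given $\tilde g$, the sum $\hat X_j$ has mean $X$, and its terms have modulus at most $\lambda^2n+\lambda\Xi\le2\varepsilon\Xi$. Its conditional variance is at most
$$2\lambda^2n\|\mu\|^2+2\Xi^2\lambda\,\mathrm{Tr}R\le4\varepsilon^2\Xi^2.$$
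Bernstein's inequality and $\|\Xi\|_{L^{2J}}\le CJ$ give $\|\hat X_j-X\|_{L^{2J}}\le C\varepsilon J^2$.

By Lemma 10 and (3), both $X$ and $\frac12s^\top(\hat R^{(j)}-R)s$ have $L^{2J}$ norm at most $C\varepsilon J$. On $\mathcal G$ we also have $|Y(w)|\le C\varepsilon J$. Hence $\|V_j\|_{L^{2J}}\le1/8$ when $c$ is small enough.

**Bias.** Hölder's inequality gives $\|E_J(V)\|_{L^2}\le2$. Some $|V_j|$ exceeds $1/2$ with probability at most $J4^{-2J}$. By Cauchy–Schwarz, clipping changes the expectation by $O(\sqrt J\,4^{-J})$.

Given $\tilde g$, the $V_j$ are independent with mean $X-Y(w)$. The degree-$J$ Taylor polynomial of $e^x$ has error at most $2^{-J}e^{3|x|}$, and $\mathbb Ee^{3|X-Y(w)|}=O(1)$ by Lemma 10. Therefore
$$\mathbb E\,E_J(V)=\mathbb Ee^{X-Y(w)}+O(2^{-J})=e^{-D(w)}+O(\delta).\qquad\square$$

## D Lower Bounds

### D.1 Two indistinguishable designs

Under $P_\theta$, the inputs are independent pairs $x_i=(c_i,t_i)$. The color $c_i$ is uniform on $\{1,\dots,M\}$, and the bit $t_i\sim\mathrm{Bernoulli}(\theta)$ is independent of it. Equal inputs form a cluster, and $n_x$ denotes the size of cluster $x$. The prior is
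$$f(x)=b+g_x,\qquad f(x^*)=b,\qquad b\sim\mathcal N(0,\kappa/n),\qquad g_x\sim\mathcal N(0,a),$$
with all these Gaussians independent. A kernel evaluation reveals only whether $x_i=x_j$. The intercept $b$ adds a rank-one term to $K$, so $d_{\rm eff}\le1+na$.

Let $\theta_0=2/3$ and $\theta_1=\theta_0+\beta/\sqrt n\le3/4$, where $\beta$ is a large constant.

**Lemma 11.** *If an adaptive algorithm makes at most $Q\le cnM/\beta^2$ evaluations, then its output laws under $P_{\theta_0}$ and $P_{\theta_1}$ are within $1/100$ in total variation.*

*Proof.* Fix the algorithm's coins. Strengthen the oracle so that, for $i\neq j$, it reports whether $c_i=c_j$ and, if so, reveals $t_i$ and $t_j$. Call such an answer a hit.

Given any transcript, the law of the colors does not depend on $\theta$. The unrevealed bits are independent of the colors and keep their prior law. By the chain rule, the KL divergence between the two transcripts is at most $C\beta^2/n$ times the expected number of revealed bits.

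Fix $i$, condition on everything except $c_i$, and let $Q_i$ count the queries that involve $i$. Until the first hit of $i$, the run is determined. After fewer than $M/2$ misses, $c_i$ is uniform on more than $M/2$ colors, so the next query hits with probability at most $2/M$. Thus
$$\Pr(t_i\text{ is revealed})\le\tfrac2M\mathbb EQ_i+\Pr(Q_i>M/2)\le\tfrac4M\mathbb EQ_i.$$
At most $8Q/M$ bits are revealed in expectation. Pinsker's inequality finishes the proof. □

For each part of Theorem 5, we show that a correct output identifies $\theta$ with probability at least $0.85$. Stopping the algorithm after $Q$ evaluations would lose at most $1/100$, which contradicts Lemma 11.

### D.2 Proof of Theorem 5(a)

Let every label be positive, so that $\ell(z)=-\log(1+e^{-z})$. Take $\kappa=1$, $a=M/n$ and $M=\min\{\lfloor d\rfloor-1,\lfloor a_0n\rfloor\}$, for a small constant $a_0$.

For real $k\ge0$, let $Z_k(b)=\mathbb E_{g\sim\mathcal N(0,a)}e^{k\ell(b+g)}$, and let $\mathbb E_k$ refer to the corresponding tilted law of $g$. Integration by parts gives
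$$\varphi_b(k):=\partial_b\log Z_k(b)=k\,\mathbb E_k\ell'(b+g)=\mathbb E_k[g]/a.$$
The log-posterior $\mathcal H$ of $b$ satisfies
$$\mathcal H'(b)=-nb+\Sigma(b),\qquad\Sigma(b)=\sum_x\varphi_b(n_x)\in[0,n].$$
Also $n\le-\mathcal H''\le2n$, by Prékopa's theorem and $\ell''\ge-1$.

The tilted law is $(1/a)$-strongly log-concave, so $\varphi_b'(k)=\mathrm{Cov}_k(g,\ell(b+g))/a$ lies in $[-1,1]$. Changing one input therefore changes $\Sigma(b)$ by at most 2. The Efron–Stein inequality gives $\mathrm{Var}\,\Sigma(b)\le2n$.

To compare the means, differentiate in $\theta$:
$$\tfrac{d}{d\theta}\mathbb E_\theta\Sigma(b)=n\,\mathbb E\big[\Delta\varphi_b(N)-\Delta\varphi_b(N')\big].\tag{5}$$
Here $\Delta\varphi_b(k)=\varphi_b(k+1)-\varphi_b(k)$, $N\sim\mathrm{Bin}(n-1,\theta/M)$ and $N'\sim\mathrm{Bin}(n-1,(1-\theta)/M)$.

Let $a\to0$ with $ak=v$. The mode $g_v$ of the tilted law solves $g_v=v\,s_v$, where $s_v=\ell'(b+g_v)$. Laplace's method gives, uniformly for $v\in[0,2]$ and $b\in[0,1]$,
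$$\varphi_b'(v/a)\to\frac{s_v}{1+v\,s_v(1-s_v)}=\Big(\frac1{s_v}+v(1-s_v)\Big)^{-1}.$$
The convergence is uniform because $\ell'''$ is bounded and the density of $(g-g_v)/\sqrt a$ is dominated by a fixed multiple of a Gaussian density. The limit is continuous, and strictly decreasing in $v$ because $s_v$ decreases. Also $aN\to\theta$ and $aN'\to1-\theta$ in probability, uniformly in $\theta$. So for small $a_0$, (5) is at most $-cn$ for all $\theta\in[2/3,3/4]$ and $b\in[0,1]$.

By continuity, there is $b_0\in[0,1]$ with $nb_0=\frac12(\mathbb E_{\theta_0}+\mathbb E_{\theta_1})\Sigma(b_0)$. For large $\beta$, Chebyshev's inequality shows that $\mathcal H'(b_0)\ge20\sqrt n$ with probability $0.99$ under $P_{\theta_0}$. Likewise $\mathcal H'(b_0)\le-20\sqrt n$ with probability $0.99$ under $P_{\theta_1}$.

The posterior mode then lies at least $10/\sqrt n$ from $b_0$, on the corresponding side. A posterior draw is closer than that to the mode with probability at least $0.99$. Comparing the output with $b_0$ thus identifies $\theta$, and Lemma 11 gives $Q=\Omega(nM)=\Omega(nd)$. □

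### D.3 Proof of Theorem 5(b) and (c)

Take $M=\lfloor\min\{(d-1)\sqrt n,\ n/\log n\}\rfloor$ and $a=M/(24n^{3/2})$. Let $R_{ij}=a\,1_{x_i=x_j}$, and give all observations the same smooth log-likelihood $\ell$.

By a Chernoff bound, with probability $1-o(1)$ every cluster has size at most $6n/M$. Then $\|R\|\le1/(4\sqrt n)$. By Lemma 10, the log-likelihood of $b$ is within 1 of
$$n\bar\ell(b)+\tfrac12\ell'(b)^2S,\qquad S=a\sum_xn_x^2\le\sqrt n.\tag{6}$$

Counting pairs of equal inputs gives
$$\mathbb E_\theta S=an+a\,\tfrac{n(n-1)}M\big(\theta^2+(1-\theta)^2\big),\qquad\mathrm{Var}\,S\le Ca^2\Big(\frac{n^2}M+\frac{n^3}{M^2}\Big)=O(1).$$
The two means differ by at least $c\beta$. Let $S_0$ be their midpoint. For large $\beta$, with probability $0.99$ we have $S\le S_0-c\beta/4$ under $P_{\theta_0}$, and $S\ge S_0+c\beta/4$ under $P_{\theta_1}$.

**Part (c).** Take the logistic likelihood and $\kappa=0$. By (6), $\log Z$ is within 1 of $n\bar\ell(0)+S/8$. An estimate of $\log Z$ to within 1 therefore identifies $\theta$.

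**Part (b).** Let every observation equal 20, so that $\ell(b)=-\log(4+(20-b)^2)$ up to a constant. Put $U_\kappa(b)=\ell(b)-b^2/(2\kappa)$. Its stationary points lie in $(0,20)$ and solve the cubic equation
$$b\,(4+(20-b)^2)=2\kappa(20-b).$$
Its global maximizers are nondecreasing in $\kappa$, and move from 0 to 20 as $\kappa$ goes from 0 to $\infty$.

If the maximizer were always unique, it would be continuous in $\kappa$, and would reach 10 before 18. But $b=10$ forces $\kappa=52$, while $b=18$ forces $\kappa=36$. So some $\kappa_*$ has exactly two global maximizers $0<b_1<b_2$. They satisfy $\ell'(b_j)=b_j/\kappa_*$.

Choose disjoint small intervals $A_j\subset(0,20)$ around the $b_j$, with
$$\inf_{A_2}(\ell')^2-\sup_{A_1}(\ell')^2\ge c_1>0.$$
Let $\nu_{\kappa,S}$ be the law of $b$ obtained from the prior and the log-likelihood (6). Its unnormalized log-density is $nU_\kappa(b)+O(\sqrt n)$, uniformly in $b$ and in $0\le S\le\sqrt n$.

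For a small fixed $\eta_0>0$, the set $A_1\cup A_2$ therefore has mass $1-o(1)$, uniformly for $|\kappa-\kappa_*|\le\eta_0$. The mass concentrates on $A_1$ at $\kappa_*-\eta_0$, and on $A_2$ at $\kappa_*+\eta_0$. By continuity, we can fix a $\kappa$ in between with $\nu_{\kappa,S_0}(A_1)=\nu_{\kappa,S_0}(A_2)$.

The true posterior also gives $A_1\cup A_2$ mass $1-o(1)$. By (6), its log-odds of $A_2$ against $A_1$ are at least $\frac12c_1(S-S_0)-2$ when $S\ge S_0$, and at most $\frac12c_1(S-S_0)+2$ when $S\le S_0$. For large $\beta$, the interval containing the output thus identifies $\theta$.

In both parts, Lemma 11 gives $Q=\Omega(nM)=\Omega(\min\{n^{3/2}d,\ n^2/\log n\})$. □
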